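# Amplification of Uncertainty in Monotone Interval Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask how wide the interval of optimal solutions of a monotone interval quadratic program can be. We consider strictly convex programs with fixed bounds and equality constraints, in which $\nu\ge2$ coefficients of the linear term are interval-valued. The amplification is the Euclidean width of the solution interval, divided by the width of the parameter box and by the natural Lipschitz constant. In general it can have order $\sqrt\nu$. We show that structural monotonicity, meaning a Jacobian sign pattern common to all active sets, reduces it to order $\log\nu$ in two settings. First, for every Hessian, it is at most $10\ln\nu$ on any box where the active set is constant. Second, if the Hessian is diagonal or the sign pattern is tree-like, it is at most $13\ln\nu$ on boxes of any width. Both bounds are sharp up to a constant factor. Finally, we bound the regulating capacity of a radial power network and show that the bound fails for meshed networks.**

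## I. Introduction

When the data of a quadratic program are known only up to intervals, each component of the optimal solution also ranges over an interval. Ishizaki, Koike, Ramdani and Imura [1] found conditions under which the solution is monotone in the data, so that the limits of these intervals can be computed exactly; see also [2]. In their scheduling application, the distance between the limits is the regulating capacity that a generator must hold.

These results tell us how to compute the limits, but not how far apart they can be. Lipschitz continuity does not settle this, because different components reach their limits at different parameter values. With $\nu$ uncertain coefficients, the vector of widths can exceed the Lipschitz estimate by a factor of order $\sqrt\nu$.

In this paper, we ask whether monotonicity, introduced as a computational device, also limits this amplification. For programs that are structurally monotone (Definition 1), we prove the following.

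- For every positive definite Hessian and all equality constraints, taking entrywise absolute values increases the norm of each Jacobian to at most $10\ln\nu$ times the Lipschitz constant (Theorem 1). This bounds the amplification on boxes with a constant active set.
- For a diagonal Hessian or a tree-like sign pattern, the amplification is at most $13\ln\nu$, however often the active set changes (Theorem 2).
- Amplification $\frac13\ln\nu$ occurs in both settings (Theorem 3).

We do not obtain a logarithmic bound on wide boxes when the Hessian is not diagonal and the sign pattern is not tree-like.

The closest earlier work concerns the localization of electrical flows. For the transfer current matrix of a graph on $m$ vertices, Schild, Rao and Srivastava [3] proved that the entrywise absolute value has norm $O(\log^2m)$. Gurel-Gurevich, Nachmias and Sachdeva [4] improved this to the optimal $O(\log m)$. These theorems need a graph and concern a linear map. Theorem 1 needs no graph. Theorem 2 concerns a nonlinear map, and Section IV-B shows that it does not follow from localization of the Jacobians. For positive semidefinite M-matrices, absolute values cost only a factor of two; a trace version appears in [5, Lemma 9]. The link between monotonicity and series-parallel structure, which we use below, comes from [6], [7], [8].

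The paper is organized as follows. Section II states the problem, and Section III proves the upper and lower bounds. Section IV treats power supply scheduling, and Section V concludes.

*Notation.* We write $\mathbb N[n]:=\{1,\dots,n\}$ and $(t)_+:=\max\{t,0\}$. The $i$th unit vector is $e_i$, and $\mathrm e$ is Euler's number. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $|M|$ is the entrywise absolute value of $M$. The subvector of $x$ indexed by $\mathcal K$ is $x_{\mathcal K}$.

## II. Problem Formulation

We study the program

$$x^*(d):=\arg\min_{x\in\mathbb R^n}\ \tfrac12x^{\mathsf T}Qx-(p+Ed)^{\mathsf T}x\quad\text{s.t.}\quad b^-\le x\le b^+,\ \ A_{\rm eq}x=b_{\rm eq}.\tag{1}$$

Here $Q$ is symmetric positive definite, $E:=[e_1,\dots,e_\nu]$ with $2\le\nu\le n$, and $d\in[\underline d,\overline d]$ with $\underline d\ne\overline d$. The constraints are assumed feasible. This is the program of [1] with bounds that do not depend on $d$.

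For $\mathcal K\subseteq\mathbb N[n]$, define

$$\mathcal V(\mathcal K):=\{x:A_{\rm eq}x=0,\ x_{\mathcal K}=0\},\qquad\Gamma(\mathcal K):=V(V^{\mathsf T}QV)^{-1}V^{\mathsf T},$$

where the columns of $V$ form a basis of $\mathcal V(\mathcal K)$. If this space is trivial, let $\Gamma(\mathcal K):=0$. We have $0\preceq\Gamma(\mathcal K)\preceq\Gamma(\emptyset)\preceq Q^{-1}$. Put $\mathcal V:=\mathcal V(\emptyset)$ and $L:=\|\Gamma(\emptyset)\|$, and assume $L>0$.

The optimality conditions at two parameter values give

$$\|\Delta x\|^2/L\le\Delta x^{\mathsf T}Q\Delta x\le\Delta x^{\mathsf T}E\Delta d,$$

so $x^*$ is $L$-Lipschitz. The *active set* at $d$ is the set $\mathcal K$ of components of $x^*(d)$ that lie at a bound. Once these components are fixed, the minimizer is affine in $d$. Hence $x^*$ is piecewise affine, with Jacobians $\Gamma(\mathcal K)E$.

*Definition 1:* The program (1) is *structurally monotone* with sign matrix $\sigma\in\{-1,1\}^{n\times\nu}$ if

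$$\sigma_{ij}\Gamma_{ij}(\mathcal K)\ge0\qquad\text{for all }i\in\mathbb N[n],\ j\in\mathbb N[\nu],\ \mathcal K\subseteq\mathbb N[n].$$

This is the kind of condition verified in [1]. It says that $\sigma_{ij}x_i^*$ is nondecreasing in $d_j$ for every choice of $p$, $b^\pm$ and $b_{\rm eq}$.

*Problem 1:* Let $\overline x_i^*$ and $\underline x_i^*$ be the maximum and minimum of $x_i^*$ over $[\underline d,\overline d]$. Determine how large the *amplification*

$$\kappa:=\frac{\|\overline x^*-\underline x^*\|}{L\,\|\overline d-\underline d\|}$$

can be for a structurally monotone program.

If the active set is $\mathcal K$ throughout the box, then

$$\overline x^*-\underline x^*=|\Gamma(\mathcal K)E|\,(\overline d-\underline d).\tag{2}$$

The Frobenius norm then gives $\kappa\le\sqrt\nu$. Without monotonicity, this order is attained. Let $H$ be a symmetric Hadamard matrix of order $n=\nu\ge4$, and take $Q=I$ and $\Gamma(\emptyset)=\frac12(I+H/\sqrt n)$, which is an orthogonal projection. Every row sum of $|\Gamma(\emptyset)|$ is at least $\sqrt\nu/2$. Thus $\kappa\ge\sqrt\nu/2$ on a cube when the bounds are inactive.

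Definition 1 does not exclude such sign patterns. Indeed, every symmetric $\sigma$ with positive diagonal is realized by $Q=I-\varepsilon\sigma$ for small $\varepsilon>0$, with no equality constraint. A bound for all Hessians must therefore come from the invariance of the signs.

## III. Amplification Analysis of Interval Quadratic Programming

### A. Arbitrary Hessian

We first pass from active sets to continuous perturbations of the Hessian. Let the columns of $V$ be a basis of $\mathcal V$. For a nonnegative diagonal matrix $D$, define

$$\Sigma_D:=V\bigl(V^{\mathsf T}(Q+D)V\bigr)^{-1}V^{\mathsf T}.$$

Then $0\preceq\Sigma_D\preceq\Sigma_0=\Gamma(\emptyset)$.

*Lemma 1:* Each $\Sigma_D$ is a convex combination of the matrices $\Gamma(\mathcal K)$. In particular, if (1) is structurally monotone, then $\sigma_{ij}(\Sigma_D)_{ij}\ge0$ for $j\le\nu$.

*Proof:* Allow the value $D_{kk}=\infty$, meaning that $x_k=0$ is imposed. Fix all entries except $D_{kk}=t$, and let $S$ be the matrix obtained for $t=0$. By the Sherman–Morrison formula, the matrix for general $t$ is

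$$S-\frac{t}{1+tS_{kk}}\,Se_ke_k^{\mathsf T}S.$$

It lies on the segment between the matrices for $t=0$ and $t=\infty$. (If $S_{kk}=0$, then $Se_k=0$ and all of them coincide.) Applying this to each $k$ in turn proves the claim. ■

A quantity that stays nonnegative cannot decrease quickly where it is small. The next lemma is a resolvent version of this classical principle [9]. Define the concave function $\eta(f):=f\ln(\mathrm e/f)$ on $[0,1]$, with $\eta(0):=0$.

*Lemma 2:* Suppose that $\|\Sigma_0\|\le1$. Let $u,v$ be unit vectors such that $u^{\mathsf T}\Sigma_Dv\ge0$ for every nonnegative diagonal $D$. For one such $D$, put $S:=\Sigma_D$, $a:=Su$, $b:=Sv$ and $f:=u^{\mathsf T}Sv$. Then

$$\sum_{k=1}^n(a_kb_k)_+\le2\eta(f).\tag{3}$$

*Proof:* Let $\Delta$ be a nonnegative diagonal matrix and $S':=\Sigma_{D+\Delta}$. The resolvent identity, applied twice, gives

$$S'=S-S\Delta S+S\Delta S'\Delta S.$$

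Since $0\preceq S'\preceq I$, we have $y^{\mathsf T}S'z\le\|y+\lambda z\|^2/(4\lambda)$ for all $y,z$ and all $\lambda>0$. Therefore

$$0\le u^{\mathsf T}S'v\le f-\sum_k\Delta_{kk}a_kb_k+\frac1{4\lambda}\sum_k\Delta_{kk}^2(a_k+\lambda b_k)^2.$$

Let $\mathcal P:=\{k:a_kb_k>0\}$. Choose $\Delta_{kk}:=2\lambda a_kb_k/(a_k+\lambda b_k)^2$ for $k\in\mathcal P$, and $\Delta_{kk}:=0$ otherwise. This yields

$$g(\lambda):=\sum_{k\in\mathcal P}\frac{\lambda a_k^2b_k^2}{(|a_k|+\lambda|b_k|)^2}\le f.$$

Directly from its definition, $g$ also satisfies $g(\lambda)\le\lambda\|b\|^2\le\lambda$ and $g(\lambda)\le\|a\|^2/\lambda\le1/\lambda$. Integrating term by term, and using $f\le1$, we obtain

$$\sum_{k\in\mathcal P}a_kb_k=\int_0^\infty g(\lambda)\frac{d\lambda}\lambda\le\int_0^\infty\min\{\lambda,f,\lambda^{-1}\}\frac{d\lambda}\lambda=2\eta(f).$$

This is (3). ■

Now add $tI$ to the Hessian. The Jacobian tends to zero as $t\to\infty$. We show that, if its absolute value were too large, Lemma 2 would force that absolute value to grow instead.

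*Theorem 1:* If (1) is structurally monotone, then for every $\mathcal K\subseteq\mathbb N[n]$,

$$\bigl\|\,|\Gamma(\mathcal K)E|\,\bigr\|\le10\,(\ln\nu)\,\|\Gamma(\mathcal K)\|.\tag{4}$$

If $\nu=n$, the constant $10$ can be replaced by $4$.

*Proof:* Adding the equations $x_{\mathcal K}=0$ preserves structural monotonicity, and so does scaling $Q$. The case $\Gamma(\mathcal K)=0$ is trivial. We may thus assume that $\mathcal K=\emptyset$ and $\|\Sigma_0\|=1$.

For $t\ge0$, let $S(t):=\Sigma_{tI}$ and $B(t):=|S(t)E|$. Then $\dot S=-S^2$ and $S(t)\to0$. By Lemma 1, $B_{ij}=\sigma_{ij}S_{ij}$, so $B$ is differentiable. Let

$$M:=\max_{t\ge0}\|B(t)\|,$$

attained at $t_0$. The Frobenius norm gives $M\le\sqrt\nu$. Since $\mathrm e<4\ln2$, we may assume $M\ge\mathrm e$.

Choose nonnegative unit vectors $q\in\mathbb R^n$ and $r\in\mathbb R^\nu$ with $q^{\mathsf T}B(t_0)r=M$. Define

$$\mu(t):=q^{\mathsf T}B(t)r,\qquad\rho(t):=(Er)^{\mathsf T}B(t)r.$$

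Both functions take values in $[0,M]$.

We use one consequence of Jensen's inequality. Let $W\ge M$, let $w_j\ge0$ have sum at most $W$, and let $f_j\in[0,1]$ satisfy $s:=\sum_jw_jf_j\le M$. Since $s\ln(\mathrm eW/s)$ increases on $[0,W]$,

$$\sum_jw_j\eta(f_j)\le s\ln\frac{\mathrm eW}s\le M\ln\frac{\mathrm eW}M\le M\ln W.\tag{5}$$

First, we bound the decay of $\mu$. For $j\le\nu$, let $u^j$ be the unit vector with entries $\sigma_{ij}q_i$, and put $f_j:=(u^j)^{\mathsf T}Se_j$. By Lemma 1, the pair $(u^j,e_j)$ satisfies the hypothesis of Lemma 2. Hence

$$\dot f_j=-(Su^j)^{\mathsf T}(Se_j)\ge-2\eta(f_j).$$

We have $\mu=\sum_jr_jf_j$ and $\sum_jr_j\le\sqrt\nu$. Thus (5) with $W=\sqrt\nu$ gives

$$\dot\mu\ge-M\ln\nu.\tag{6}$$

Next, we bound the growth of $\rho$ from below. For $i,j\le\nu$, apply Lemma 2 with $u=\sigma_{ij}e_i$ and $v=e_j$. This gives

$$\dot B_{ij}=-\sum_ka_kb_k=\sum_k|a_kb_k|-2\sum_k(a_kb_k)_+\ge(B^{\mathsf T}B)_{ij}-4\eta(B_{ij}).$$

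Sum these inequalities with the weights $r_ir_j$, whose total is at most $\nu$. By (5) with $W=\nu$,

$$\dot\rho\ge\|Br\|^2-4M\ln\nu\ge\mu^2-4M\ln\nu.\tag{7}$$

Let $T:=1/(3\ln\nu)$. By (6), $\mu(t_0+\tau)\ge M(1-\tau\ln\nu)$ for $0\le\tau\le T$. Integrating (7) over this range, we obtain

$$M\ge\rho(t_0+T)-\rho(t_0)\ge\frac{19M^2}{81\ln\nu}-\frac{4M}3.$$

Hence $M\le\frac{189}{19}\ln\nu<10\ln\nu$, which proves (4).

If $\nu=n$, then $B$ is symmetric and nonnegative, so we can take $q=r$. Then $\rho=\mu$ is maximal at $t_0$, and its right derivative there is nonpositive. Now (7) gives $M\le4\ln n$. ■

Theorem 1 also has a statistical reading. The matrix $\Gamma(\mathcal K)$ is the covariance, given the components in $\mathcal K$, of a Gaussian vector with covariance $\Sigma=\Gamma(\emptyset)$. Every positive semidefinite $\Sigma$ arises in this way. Thus, if no conditional covariance changes sign with the conditioning set, then $\|\,|\Sigma|\,\|\le4(\ln n)\|\Sigma\|$.

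*Corollary 1:* If (1) is structurally monotone and at most $N$ active sets occur on $[\underline d,\overline d]$, then $\kappa\le10\sqrt N\ln\nu$. In particular, $\kappa\le10\ln\nu$ when the active set is constant.

*Proof:* Integrate the derivative of $x_i^*$ along the segment from a minimizing parameter to a maximizing one. This shows that $\overline x_i^*-\underline x_i^*$ is at most the largest $i$th entry of the $N$ vectors $|\Gamma(\mathcal K)E|(\overline d-\underline d)$. Bound the squared maximum by the sum of squares, sum over $i$, and apply (4). ■

### B. Intervals of Arbitrary Width

On a wide box, $N$ can be exponentially large. We now remove the dependence on $N$ for a class of sign matrices.

*Definition 2:* A matrix $\sigma\in\{-1,1\}^{n\times\nu}$ is *tree-like* if there is a tree of maximum degree at most three, with leaf set $\mathbb N[n]$, that has the following property. Whenever an edge separates the leaves into sets $\mathcal A$ and $\mathcal B$, taken in either order, the submatrix of $\sigma$ with rows $\mathcal A$ and columns $\mathcal B\cap\mathbb N[\nu]$ has rank at most one.

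The sign matrices of the M-matrix and inverse M-matrix Hessians of [1] are tree-like, since their off-diagonal entries are all equal. The next lemma is a chaining argument in the manner of the Rademacher–Menshov inequality.

*Lemma 3:* Let $x:[\underline d,\overline d]\to\mathbb R^n$ be $L$-Lipschitz, and let $\sigma_{ij}x_i$ be nondecreasing in $d_j$ for all $i,j$. If $\sigma$ is tree-like and $\nu\ge2$, then the componentwise limits of $x$ satisfy

$$\|\overline x-\underline x\|\le13\,(\ln\nu)\,L\,\|\overline d-\underline d\|.$$

*Proof:* Let $d^0$ be the center of the box, and let $r:=(\overline d-\underline d)/2$. Define $d^{(i)}_j:=d^0_j+\sigma_{ij}r_j$. By monotonicity, $\overline x_i=x_i(d^{(i)})$.

Subdividing an edge if necessary, assume that the tree has an inner vertex. Call the leaves $1,\dots,\nu$ *marked*. A *cluster* is a connected vertex set with at most two outgoing edges. For a leaf $i$ in a cluster $C$, let $d^{(i,C)}$ be obtained from $d^{(i)}$ by resetting to $d^0_j$ every entry $j$ that is a marked leaf of $C$.

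Consider the marked leaves beyond one outgoing edge of $C$. By Definition 2, the rows $i\in C$ of $\sigma$ take at most two values on these columns. Hence $d^{(i,C)}$ takes at most four values as $i$ ranges over the leaves in $C$.

At level $0$, the whole tree is the only cluster. To pass to the next level, split each cluster with at least two marked leaves by Lemma 6 in the Appendix, and keep the other clusters. At level $h:=\lfloor\log_2\nu\rfloor$, each cluster has at most one marked leaf. Let $C_l(i)$ be the cluster of level $l$ that contains $i$, and define

$$z^{i,l}:=d^{(i,C_l(i))}\quad(0\le l\le h),\qquad z^{i,h+1}:=d^{(i)}.$$

Note that $z^{i,0}=d^0$.

Fix a cluster $C$ of level $l\le h$. For $i\in C$, the point $z^{i,l+1}$ determines $z^{i,l}$. It takes at most $5\cdot4$ values if $l<h$, and at most $2\cdot4$ values if $l=h$. Moreover, the two points are at distance at most $\|r_C\|$, where $r_C$ is the part of $r$ indexed by the marked leaves of $C$. Apply the Lipschitz bound once for each distinct pair of points. This gives

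$$\sum_{i\in C}\bigl(x_i(z^{i,l+1})-x_i(z^{i,l})\bigr)^2\le20L^2\|r_C\|^2,$$

where the sum is over the leaves in $C$. The clusters of one level are disjoint and cover all leaves. Summing over them, and using the triangle inequality over the levels, we obtain

$$\|\overline x-x(d^0)\|\le\sqrt{20}\,(h+1)L\|r\|.$$

The same argument with $-\sigma$ bounds $\|x(d^0)-\underline x\|$. Finally, $\sqrt{20}(h+1)\le2\sqrt{20}\log_2\nu\le13\ln\nu$. ■

Lemma 3 does not use the form of (1). It therefore also applies to bounds that move with $d$, as in [1], provided that the signs are tree-like and $L$ is a Lipschitz constant of the resulting solution map.

For a diagonal Hessian, monotonicity forces the tree structure. Let $\mathcal M$ be the matroid of the linear forms $x_1,\dots,x_n$ on $\mathcal V$. We use the following known facts, valid when $\mathcal M$ is connected and $n\ge2$.

- The hyperplanes $x_i=0$, $i\ne1$, cut the affine space $\{x\in\mathcal V:x_1=1\}$ into regions. Exactly $\beta(\mathcal M)$ of them are bounded, where $\beta$ is Crapo's invariant [10].
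- We have $\beta(\mathcal M)\ge1$ [11]. Equality holds only if $\mathcal M$ is obtained from a two-element circuit by series and parallel extensions [12].
- Any two indices lie in the support of a common *elementary vector*, that is, a nonzero vector of $\mathcal V$ with minimal support [13].

*Lemma 4:* Suppose that (1) is structurally monotone, $Q$ is diagonal, and $\mathcal M$ is connected. Then $\sigma$ is tree-like.

*Proof:* Let $c$ be an elementary vector, and let $\mathcal K$ be the complement of its support. Then $\mathcal V(\mathcal K)$ is spanned by $c$, so

$$\Gamma(\mathcal K)=\frac{cc^{\mathsf T}}{c^{\mathsf T}Qc}.\tag{8}$$

Hence $\sigma_{i1}c_ic_1\ge0$ for all $i$. The vertices of the above arrangement are elementary vectors with $c_1=1$, so they all lie in one closed orthant. Every bounded region lies in the convex hull of its vertices, and thus in this orthant. Since distinct regions have distinct sign vectors, at most one region is bounded. It follows that $\beta(\mathcal M)=1$.

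Now build a tree along the sequence of extensions. Start with a single edge. When an element $i'$ is added in series or in parallel with $i$, replace the leaf $i$ by an inner vertex carrying the leaves $i$ and $i'$. Every edge then separates the leaves into sets with

$$\operatorname{rk}\mathcal A+\operatorname{rk}\mathcal B-\operatorname{rk}\mathcal M\le1.$$

Indeed, this always holds when one side is a single element. Also, the left side is unchanged when a series or parallel element is added on the side of its partner.

Since $\operatorname{rk}\mathcal A=\dim\mathcal V-\dim\mathcal V(\mathcal A)$, the space $\mathcal V(\mathcal A)\oplus\mathcal V(\mathcal B)$ has codimension at most one in $\mathcal V$. Its two summands have disjoint supports, so they are orthogonal with respect to the diagonal matrix $Q+D$. Choose a $(Q+D)$-orthonormal basis of $\mathcal V$ adapted to this decomposition. Then $\Sigma_D$ is the sum of $vv^{\mathsf T}$ over the basis vectors $v$, and at most one of them has support meeting both $\mathcal A$ and $\mathcal B$. Hence the $\mathcal A\times\mathcal B$ block of $\Sigma_D$ has rank at most one.

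Each entry of $\Sigma_D$ is a rational function of $D$. It is not identically zero, because (8) is a limit of the matrices $\Sigma_D$ and any two indices share an elementary vector. We can therefore choose $D$ so that no entry vanishes. By Lemma 1, $\sigma$ is then the sign matrix of $\Sigma_DE$, and so it inherits the rank condition. ■

*Theorem 2:* Suppose that (1) is structurally monotone. If $\sigma$ is tree-like, or if $Q$ is diagonal, then $\kappa\le13\ln\nu$ on every box $[\underline d,\overline d]$.

*Proof:* The first case is Lemma 3. If $Q$ is diagonal, the program splits into independent programs, one for each connected component of $\mathcal M$. Each is structurally monotone and $L$-Lipschitz.

A component with no parameter has zero width. A component with one parameter attains all its limits at the two endpoints, so the Lipschitz bound applies directly. Every other component is covered by Lemmas 4 and 3. Adding the squared estimates proves the claim. ■

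### C. Sharpness of the Bounds

Our extremal example is a network. The following fact is known [6], [7], and we include its short proof.

*Lemma 5:* Let $Q$ be diagonal, and let $\mathcal V$ be the space of circulations of an oriented graph with no $K_4$ minor. Then (1) is structurally monotone.

*Proof:* By Duffin's theorem [6], all cycles through two given edges of such a graph traverse them in the same relative direction. Let $\sigma_{ij}$ record this direction, with $\sigma_{ij}:=1$ if $i=j$ or if there is no such cycle.

Decompose $x:=\Gamma(\mathcal K)e_j$ into cycle flows $c\in\mathcal V(\mathcal K)$ whose nonzero entries have the signs of $x$. For each of them, $c_j=c^{\mathsf T}Qx>0$. Hence $\sigma_{ij}c_i\ge0$, and summing gives $\sigma_{ij}x_i\ge0$. ■

*Theorem 3:* For every $\nu\ge2$, there is a structurally monotone program with $Q=I$, a tree-like sign matrix, and no active bound on its box, such that $\kappa\ge\frac13\ln\nu$.

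*Proof:* We use the standard diamond networks. Let $G_0$ be a single edge. Obtain $G_l$ by joining two copies of $G_{l-1}$ in parallel when $l$ is odd, and in series when $l$ is even. Orient all edges from the source to the sink. Let $h$ be the largest odd integer with $2^h\le\nu$, and let $\mathcal V$ be the space of circulations of $G_h$. Lemmas 5 and 4 give structural monotonicity with a tree-like sign matrix.

Let $P_l$ be the matrix that averages over the edges of each copy of $G_l$, so that $P_0=I$. By induction, a constant vector on $G_l$ is a flow from its source to its sink. Hence, for odd $l$, the vector equal to $1$ and $-1$ on the two halves of a copy of $G_l$ is a circulation. These vectors are orthogonal. There is one for each parallel composition, so their number is $\dim\mathcal V$. Therefore

$$\Gamma(\emptyset)=\sum_{l\text{ odd}}(P_{l-1}-P_l)=\sum_{l=0}^h(-1)^lP_l.$$

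If the smallest copy containing the edges $i$ and $j$ is a copy of $G_m$, then

$$|\Gamma_{ij}(\emptyset)|=\Bigl|\sum_{l=m}^h(-\tfrac12)^l\Bigr|\ge2^{-m-1}.$$

For each $i$ and each $m\ge1$, there are $2^{m-1}$ such edges $j$. Including the diagonal entry, every row sum of $|\Gamma(\emptyset)|$ is at least

$$\tfrac12+\tfrac h4\ge\tfrac14\log_2\nu\ge\tfrac13\ln\nu.$$

Take $p=0$, $b_{\rm eq}=0$, the box $[-1,1]^{2^h}$, and bounds wide enough to be inactive. Since $L=1$, equation (2) gives the required value of $\kappa$.

To reach exactly $\nu$ parameters, add uncoupled variables whose parameter intervals are single points. Attach them to the tree as one subtree on a subdivided edge, orienting them by a fixed row and column of $\sigma$: if they are attached next to the leaf $1$, give them the signs of row and column $1$ toward the old leaves, and the sign $1$ toward leaf $1$ and among themselves. The new off-diagonal Jacobian entries vanish, so these signs are admissible, and the rank condition is preserved. ■

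Thus the worst-case amplification is $\Theta(\log\nu)$, both for constant active sets and in each case of Theorem 2.

## IV. Application to Power Supply Scheduling

### A. Radial Networks

Consider $\nu\ge2$ buses with uncertain demands $d_j\in[\underline d_j,\overline d_j]$, joined by lines with controllable flows $f_k$. Let $z_j$ be the net flow out of bus $j$, so that its generator supplies $d_j+z_j$. Subject to fixed bounds on $z$ and $f$, we minimize the fuel cost and line loss

$$\sum_j\Bigl(\tfrac12\alpha_j(d_j+z_j)^2+\theta_j(d_j+z_j)\Bigr)+\sum_k\tfrac12\gamma_kf_k^2,\qquad\alpha_j,\gamma_k>0.\tag{9}$$

*Corollary 2:* If the lines form a tree and the constraints are feasible, then the limits of the optimal schedule satisfy

$$\sum_j\alpha_j(\overline z_j^*-\underline z_j^*)^2+\sum_k\gamma_k(\overline f_k^*-\underline f_k^*)^2\le(13\ln\nu)^2\sum_j\alpha_j(\overline d_j-\underline d_j)^2.\tag{10}$$

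*Proof:* Join a new vertex to every bus, and regard $z_j$ as the flow on the new edge into bus $j$. Then $(z,f)$ is a circulation. A tree with one added vertex has no $K_4$ minor, so Lemma 5 applies.

Use the variables $\sqrt{\alpha_j}z_j$ and $\sqrt{\gamma_k}f_k$, and the parameters $-\sqrt{\alpha_j}d_j$. Positive scaling of the variables preserves structural monotonicity. Up to terms independent of the variables, (9) becomes (1) with $Q=I$ and $L\le1$. Theorem 2 now gives (10). ■

The regulating capacity of generator $j$ is at most the width of $z_j^*$ plus the width of $d_j$. In the norm weighted by $\alpha$, the vector of regulating capacities is therefore at most $1+13\ln\nu$ times the vector of demand widths. This holds for every pattern of congestion.

### B. A Meshed Example

Without monotonicity, (10) fails by a polynomial factor. Take $m$ sending buses and $m$ receiving buses, so that $\nu=2m$. Join each sending bus $a$ to each receiving bus $b$ by a line with $0\le f_{ab}\le1$. Let $\alpha_j=\gamma_k=1$, $\theta_j=0$, $|z_j|\le m$ and $d_j\in[1,2]$. The derivative of (9) with respect to $f_{ab}$ is

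$$f_{ab}+(d_a+z_a)-(d_b+z_b).$$

When all demands are equal, $f=0$ is optimal. Now fix a line $(a,b)$. Set $d_a=1$ and $d_b=2$, with demand $2$ at the other sending buses and demand $1$ at the other receiving buses. Put $f_{ab}=1/3$, and let all other flows vanish. The derivative is then $0$ on this line, $1/3$ on the lines sharing a bus with it, and $1$ on the remaining lines. Hence this flow is optimal.

Each of the $m^2$ lines therefore has width at least $1/3$, and

$$\kappa\ge\frac{m/3}{\sqrt{2m}}=\frac{\sqrt\nu}6.$$

Here each $\Gamma(\mathcal K)$ is the projection onto the circulations of a subgraph. By [4], all the matrices $|\Gamma(\mathcal K)|$ have norm $O(\log\nu)$. Thus a logarithmic bound on every Jacobian does not by itself control the solution interval on a wide box.

## V. Conclusion

We have shown that structural monotonicity limits the width of the solution interval. It lowers the worst-case amplification from order $\sqrt\nu$ to exactly order $\log\nu$ for every Hessian when the active set is constant. The same order holds on arbitrary boxes when the Hessian is diagonal or the sign matrix is tree-like. The constants are not optimized. Whether a logarithmic bound holds on arbitrary boxes for all structurally monotone programs remains open.

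## Appendix

The following decomposition is standard in data structures for trees; compare [14]. We use the terminology from the proof of Lemma 3.

*Lemma 6:* A cluster $C$ with $m\ge2$ marked leaves contains at most five disjoint clusters that cover all leaves in $C$ and have at most $m/2$ marked leaves each.

*Proof:* Start at an inner vertex of the tree that lies in $C$. If removing the current vertex from $C$ leaves a component with more than $m/2$ marked leaves, move to the neighbor in that component. Such a component has at least two marked leaves, so the walk never enters a leaf. It also never turns back. It therefore stops at an inner vertex $c$.

The set $C\setminus\{c\}$ has at most three components, each with at most $m/2$ marked leaves. Each has one edge to $c$, and they share at most two other outgoing edges. Hence at most one of them has three outgoing edges, and the others are clusters.

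If such a component exists, remove from it the vertex where the paths between its three outgoing edges meet. This vertex has degree three, so it is not a leaf. The removal leaves at most three components, each with at most two outgoing edges. In total there are at most five clusters. ■

## References

[1] T. Ishizaki, M. Koike, N. Ramdani, and J. Imura, "Monotonicity characterization of interval quadratic programming."

[2] T. Ishizaki *et al.*, "Interval quadratic programming for day-ahead dispatch of uncertain predicted demand," *Automatica*, vol. 64, 2016.

[3] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," arXiv:1708.01632, 2017.

[4] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, preprint on the localization of electrical flows, 2026; result as quoted in "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280.

[5] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

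[6] R. J. Duffin, "Topology of series-parallel networks," *J. Math. Anal. Appl.*, vol. 10, 1965.

[7] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Math. Oper. Res.*, vol. 10, 1985.

[8] J. S. Provan, "Substitutes and complements in constrained linear models," *SIAM J. Algebraic Discrete Methods*, vol. 8, 1987.

[9] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[10] C. Greene and T. Zaslavsky, "On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs," *Trans. Amer. Math. Soc.*, vol. 280, 1983.

[11] H. H. Crapo, "A higher invariant for matroids," *J. Combin. Theory*, vol. 2, 1967.

[12] T. H. Brylawski, "A combinatorial model for series-parallel networks," *Trans. Amer. Math. Soc.*, vol. 154, 1971.

[13] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

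[14] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup, "Maintaining information in fully dynamic trees with top trees," *ACM Trans. Algorithms*, vol. 1, 2005.
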